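# Strategyproof Matching of Roommates and Rooms with Imperfect Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place $2n$ agents in $n$ double rooms when valuations are binary and roommates and rooms are imperfect complements. An agent gets utility $1$ if she likes both her roommate and her room, $t\in[0,1/2]$ if she likes exactly one, and $0$ otherwise. For Leontief utilities ($t=0$), Hosseini, Narang and Roy showed that a strategyproof mechanism can maximize social welfare. We ask how much of this guarantee survives for small $t>0$, and find that almost none does. For $0<t\le 1/2$, the best welfare ratio of a mechanism that is strategyproof in expectation lies between $t/(1+t)$ and $2t/(1+t)$. Our main result is that this ratio is $(2+o(1))t$ as $t\to0$. The rate is attained by an exponential-time lottery over deterministic strategyproof mechanisms, whereas no single deterministic strategyproof mechanism exceeds $3t/2$. For symmetric valuations, where only room values can be misreported, the optimal randomized ratio is $(3+o(1))t$.

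## 1 Introduction

A housing office that fills double rooms decides both who lives together and where they live. Chan et al. [4] modelled this by giving each agent values for roommates and for rooms, and adding the two. Hosseini, Narang and Roy [7] took the minimum of the two instead, which gives Leontief utilities. For binary valuations they found a large difference between these choices. Under Leontief utilities, a strategyproof mechanism attains the maximum social welfare. Under additive utilities, no deterministic strategyproof mechanism guarantees more than $2/3$ of it.

**Imperfect Complements.** Leontief utilities are an idealization. A student who is stuck in a bad room may gain little from sharing it with a friend, but she is unlikely to gain nothing. We therefore consider the utility

$$(1-t)\min\{v,\hat v\}+t\max\{v,\hat v\},\qquad 0\le t\le \tfrac12,$$

where $v,\hat v\in\{0,1\}$ are the values of the roommate and the room. The endpoints are Leontief and (rescaled) additive utilities. Up to normalization, this family contains every monotone utility that treats the two binary values symmetrically and as complements.

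The two known results suggest that stronger complementarity makes incentives easier to handle. This leads to our question: *does the best strategyproof welfare guarantee approach $1$ as utilities approach Leontief, and if not, how does it behave?*

### 1.1 Our Contribution

The guarantee tends to $0$ as $t\to0$, although it equals $1$ at $t=0$. For randomized mechanisms we find the exact rate. Table 1 collects the results.

| Mechanisms | Upper bound | Lower bound | Optimum as $t\to0$ |
|---|---|---|---|
| Randomized | $\frac{2t}{1+t}$ (Thm. 4.1) | $\frac{t}{1+t}$ (Thm. 4.5) | $2t-O(t^{5/4})$ (Thm. 4.3) |
| Deterministic | $\min\{\frac{3t}{2},\frac{2t}{1+t}\}$ (Thms. 4.1, 4.2) | $\frac t3$ (Prop. 3.3) | $\Theta(t)$ |
| Randomized, symmetric valuations | $\min\{\frac{3t}{1+t},\frac{1+t}{2}\}$ (Thm. 4.1) | $\frac{4t}{3}$ (Thm. 4.4) | $3t-O(t^2)$ (Thm. 4.4) |

**Table 1.** Welfare ratios of strategyproof mechanisms for binary valuations and $0<t\le1/2$. The mechanism of Theorem 4.5 runs in polynomial time. The others run in time $4^n\mathrm{poly}(n)$.

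**Impossibility Results.** When $t>0$, an agent who gains only $t$ from a popular roommate will imitate one who gains $1$. A short argument turns this into the upper bound $2t/(1+t)$.

**Strategyproof Mechanisms.** The main work is to match this bound asymptotically. We combine random serial dictatorship with a rarely used nomination step, in which agents whose outcomes are already fixed move others to the front of the queue. The analysis shows that either enough agents get utility $1$, or about two likes are met for every agent who gets utility $1$ in a Leontief optimum.

**Additive Utilities.** At $t=1/2$ we extend the upper bounds $2/3$ and $3/4$ of [7] to randomized mechanisms. We obtain a polynomial-time guarantee of $1/3$ with strategyproofness in expectation, compared with the deterministic $1/7$ of [7]. For symmetric valuations we obtain a deterministic guarantee of $2/3$ in exponential time, compared with the polynomial-time $1/6$ of [7].

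### 1.2 Related Work

The closest work is [7], which treats deterministic mechanisms at $t=0$ and $t=1/2$. Leng and Roy [8] study strategyproofness in the additive model together with stability and Pareto optimality. They also show that the welfare approximation algorithm of [4] can be manipulated.

Elkind et al. [5] allocate plots of land to agents with additive utilities and at most one friend each. Their welfare bounds depend on the value of friendship, and their mechanisms let an agent call a friend to pick next. Our nomination step also moves named agents forward. To keep it truthful we separate nominators from candidates at random, an idea from impartial selection [1].

Two-valued utilities are a classical way to reconcile efficiency and incentives [3]. Babaioff, Ezra and Feige [2] test the robustness of such results in fair division by perturbing the positive values. Here the valuations stay binary, and only the way they are combined changes. The inability of truthful mechanisms to respond to the intensity of preferences is a familiar source of welfare loss [6], and Theorem 4.1 applies it to an enlarged version of an instance from [7].

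## 2 Model

There is a set $\mathcal N$ of $2n$ agents and a set $\mathcal R$ of $n$ rooms. An *item* is an agent or a room. Each agent *likes* some items other than herself. A *matching* $\mu$ partitions the items into triples $(i,j,r)$ of two agents and a room.

**Utilities and Social Welfare.** Agent $i$'s like of an item is *met* if that item is her roommate or her room. Her utility is $0$, $t$ or $1$ when zero, one or two of her likes are met. In the last case she is *fully satisfied*. The parameter $t$ is public, and from now on $0<t\le1/2$.

The social welfare $\mathrm{SW}(\mu)$ is the sum of the utilities, and $\mathrm{OPT}$ is its maximum. A matching that meets $c$ likes and fully satisfies $d$ agents has welfare

$$tc+(1-2t)d. \tag{1}$$

Let $\Lambda$ be the maximum number of likes met by a matching. Let $D$ be the maximum number of fully satisfied agents, which is the Leontief optimum. From (1) and $d\le c/2$,

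$$\mathrm{OPT}\le D+t\Lambda\qquad\text{and}\qquad \mathrm{OPT}\le \Lambda/2. \tag{2}$$

**Mechanisms and Incentives.** A mechanism maps reported likes to a lottery over matchings. It is *$\alpha$-SW* if its expected welfare is at least $\alpha\cdot\mathrm{OPT}$ on every instance of every size. It is *strategyproof* (SP) if no agent can raise her expected utility by misreporting. It is *universally SP* if it is a report-independent lottery over deterministic SP mechanisms.

Valuations are *symmetric* if all likes between agents are mutual. As in [7], on this domain the reported profile must remain symmetric. A single agent can therefore misreport only her likes of rooms.

We use two elementary facts. The first is the argument behind the Leontief mechanism of [7], and the second is the cycle argument of [4].

**Observation 2.1.** *Fix an ordered set of alternatives and positive agent weights, independently of the reports. Suppose each agent's report determines which alternatives she approves, and we select the first alternative with the largest weighted approval. An agent who disapproves of the truthful outcome cannot obtain one she approves by misreporting.*

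*Proof.* A misreport cannot lower the score of the truthful outcome, nor raise the score of an alternative that she truly approves. ∎

**Observation 2.2.** *Let $\mu$ be a matching and $\pi$ a pairing of all agents. There are two assignments of rooms to $\pi$ such that every agent gets her room under $\mu$ in at least one. Pairs common to $\mu$ and $\pi$ get it in both.*

*Proof.* Common pairs keep their rooms. The other pairs form alternating cycles, which we orient. Give every pair of $\pi$ the room of the next pair of $\mu$, or give every pair the room of the previous one. ∎

## 3 Social Welfare Guarantees

We first analyze a serial dictatorship in which an agent secures a guarantee rather than a particular roommate or room. This is the usual way to handle indifferences [9].

### 3.1 Flexible Serial Dictatorship

A matching *honors* a *roommate claim* of agent $i$ if she likes her roommate. It honors her *room claim* if she likes her room.

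> **Algorithm 1: Flexible Serial Dictatorship (FSD).** Serve the agents in a given order. At agent $i$'s turn, consider the matchings that honor all earlier claims.
> 1. If one of them fully satisfies $i$, she makes both claims.
> 2. Otherwise, if one gives her a roommate she likes, she makes a roommate claim.
> 3. Otherwise, if one gives her a room she likes, she makes a room claim.
>
> At the end, output a matching that honors all claims.

Each test takes time $4^n\mathrm{poly}(n)$, by filling the rooms in order with a dynamic program over subsets of agents.

For a run of FSD, let $c$ be the number of claims and $d$ the number of *double claimants*, who make both claims. The welfare is at least (1). We often use the following property.

$(\ast)$ *If $i$ makes no roommate claim, then no matching that honors the claims preceding her gives her a roommate she likes. If she makes no claim at all, the same holds for rooms.*

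**Lemma 3.1.** *FSD is SP for every fixed order.*

*Proof.* The claims preceding $i$ do not depend on her report, and the output honors them. A truthful report gives her the highest utility among all matchings that honor them. ∎

Let $\mu$ honor a set $C$ of claims. Relative to $C$, an agent is *held* if her roommate has a roommate claim, and a room is *idle* if neither occupant has a claim.

**Lemma 3.2 (Relocation).** *Let $Y$ consist of one or two agents who have no claim in $C$ and are not held. Let $r$ be a room whose occupants have no room claim in $C$. If some room is idle, then some matching honors $C$, places all of $Y$ in $r$, and moves no room claimant.*

*Proof.* Exchange the pair in $r$ with the pair in an idle room. This preserves all claims and makes $r$ idle. Then swap each agent of $Y$ outside $r$ with an occupant of $r$ outside $Y$. No swapped agent has a claim or is held. ∎

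A *cover* is a set $B$ of items such that every agent outside $B$ likes only items in $B$.

**Proposition 3.3.** *If a run of FSD makes $c$ claims, then there is a cover of size at most $2c$, and $\Lambda\le6c$. Hence FSD has welfare at least $t\Lambda/6$ and is $(t/3)$-SW.*

*Proof.* If $c\ge n$, take $B=\mathcal N$. Otherwise the output has an idle room. Let $B$ consist of the claimants, the held agents, and the rooms occupied by room claimants. Each claim contributes at most two items.

Suppose an agent $i\notin B$ likes an item $y\notin B$. By Lemma 3.2 we can move $i$ into $y$ if it is a room, or move $i$ and $y$ into an idle room if it is an agent. Either contradicts $(\ast)$, so $B$ is a cover.

Every like involves a member of $B$. In any matching, an agent is involved in at most three met likes and a room in at most two. Thus $\Lambda\le3|B|\le6c$. The rest follows from (1) and (2). ∎

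### 3.2 Random Orders

We write RFSD for FSD with a uniformly random order.

**Lemma 3.4.** *Suppose FSD first serves a set $Q$ of agents in uniformly random order. Let $\mathcal O$ be a nonempty family of disjoint triples $(x,j,r)$, in each of which $x\in Q$ likes $j$ and $r$. If at most $w$ agents of $Q$ like an item appearing in $\mathcal O$, then*
$$\mathbb E[d]\ge \frac{|\mathcal O|^2}{12w}.$$

*Proof.* Note that $w\ge|\mathcal O|$. Generate the order by independent uniform arrival times in $[0,1]$, and let $Q_s$ be the set of agents arriving before time $s$. Call $(x,j,r)\in\mathcal O$ *available at $s$* if $x\notin Q_s$ and some matching containing this triple honors the claims of $Q_s$.

Fix a matching that honors those claims. By Lemma 3.2, a triple is available unless one of the following occurs.

- We have $|Q_s|\ge n$. By Markov's inequality this has probability at most $2s$.
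- One of its agents is in $Q_s$. This has probability at most $2s$.
- One of its agents is held, or its room contains a room claimant. Each claim affects at most one triple in this way, and only claims of the at most $w$ agents can do so. In expectation at most $2sw$ triples are affected.

So the expected number of available triples is at least $|\mathcal O|-6sw$.

The history before $s$ has the same distribution whether $x$ arrives at $s$ or after $s$. Hence, given that $x$ arrives at $s$, she makes both claims with at least the probability that her triple is available at $s$. Therefore
$$\mathbb E[d]\ge\int_0^1\max\{0,|\mathcal O|-6sw\}\,ds=\frac{|\mathcal O|^2}{12w}.\qquad ∎$$

## 4 Strategyproof Mechanisms

### 4.1 Impossibility Results

**Theorem 4.1.** *No SP mechanism, even a randomized one, is $\alpha$-SW for $\alpha>\frac{2t}{1+t}$. For symmetric valuations, none is $\alpha$-SW for $\alpha>\min\{\frac{3t}{1+t},\frac{1+t}2\}$.*

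*Proof.* Let agent $j$ like only room $r$, and let every other agent like only $j$. Some agent $x\ne j$ is paired with $j$ with probability at most $1/(2n-1)$.

Now let $x$ also like $r$. This probability cannot rise, since otherwise $x$ would gain by this report in the first instance. In the new instance the triple $(x,j,r)$ has welfare $1+t$. If $x$ and $j$ are apart, then at most one of them is in $r$, and the welfare is at most $2t$. The ratio is thus at most $\frac{2t}{1+t}+\frac1{2n-1}$. Let $n\to\infty$.

For symmetric valuations, let $j$ also like all other agents, and argue in the same way. The triple $(x,j,r)$ now has welfare $2$, and separating $x$ from $j$ gives at most $\max\{1+t,3t\}=1+t$. If instead $j$ likes no room, these two values are $1+t$ and $3t$. ∎

For $t<1/3$, deterministic mechanisms obey a stronger bound.

**Theorem 4.2.** *No deterministic SP mechanism is $\alpha$-SW for $\alpha>3t/2$.*

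*Proof.* Suppose one is. Take agents $1,2,3,4$ and rooms $r,r'$. Agent $4$ likes nothing, and the only room liked by each of the others is $r$. Write $i\to j$ if $i$ likes agent $j$.

Let $I$ be the instance with $1\to2\to3\to1$. No like is mutual, so some occupant of $r'$ other than $4$ gets utility $0$. After relabelling cyclically, this is agent $3$. Let $I'$ have $1\to2$ and $2\leftrightarrow3$, and let $I''$ have only $2\leftrightarrow3$. In both, $\mathrm{OPT}\ge 2$.

In $I''$, a matching without $(2,3,r)$ has welfare at most $3t$. So the mechanism chooses $(2,3,r)$, and agent $1$ gets $0$.

Agent $3$ can turn $I$ into $I'$, and agent $1$ can turn $I''$ into $I'$. By strategyproofness, neither is in $r$ on $I'$. The outcome on $I'$ is therefore $\{(2,4,r),(1,3,r')\}$. Its welfare is $t$, a contradiction. ∎

### 4.2 An Asymptotically Optimal Mechanism

RFSD alone does not attain the rate $2t$. Suppose $x$ and $y$ like each other and room $r$, while very many other agents like only $x$. Almost always, one of these agents claims $x$ first. The welfare is then $2t$, against an optimum of $2$. However, the same crowd can be used to point out $x$ to the mechanism.

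**Overview of Mechanism.** With small probability we fix the outcomes of a random set of agents, and use their reports to decide who is served first among the rest.

> **Algorithm 2: Nomination Mechanism** (integer parameter $k$). With probability $1-1/k$, run RFSD. Otherwise:
> 1. Draw a uniformly random matching, and *freeze* each of its triples independently with probability $1/2$. Frozen triples are final.
> 2. In a fixed order, each frozen agent *nominates* $q=512k$ unfrozen agents whom she likes and who are not yet nominated. If fewer exist, she nominates all of them.
> 3. Run FSD on the unfrozen agents and rooms. Serve the nominated agents first, in uniformly random order, and then the others in a fixed order.

**Theorem 4.3.** *Let $t$ be small enough that $k=\lfloor(10^9t)^{-1/4}\rfloor\ge28$. Then Algorithm 2 is universally SP, and it is $\alpha$-SW for*
$$\alpha=\frac{2t\,(1-27/k)}{1+24t}=2t-O(t^{5/4}).$$

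*Proof.* **Strategyproofness.** Draw all random choices in advance, including an order of $\mathcal N$ that induces the order of the nominees. A frozen agent cannot affect her own outcome. Any other agent cannot affect the serving order, so Lemma 3.1 applies.

**Welfare Guarantee.** Let $S$ be the expected welfare. We will show that

$$S\ge2tD(1-27/k). \tag{3}$$

Proposition 3.3 gives $S\ge t\Lambda/12$. By (2) we get $\mathrm{OPT}\le D+12S$, so (3) implies the theorem.

Assume $D\ge1$, and note that $t\le10^{-9}k^{-4}$. Fix a matching $\mu^*$ that fully satisfies $D$ agents, and call these agents *centers*. Let $\mathcal T$ be the set of triples of $\mu^*$ that contain a center, so that $D/2\le|\mathcal T|\le D$. In each of the five cases below, we assume that the earlier cases do not apply.

**Case 1: every order yields $c\ge2D$.** Then RFSD has welfare at least $2tD$, and (3) follows.

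From now on, Proposition 3.3 provides a cover $B$ with $|B|<4D$.

**Case 2: $n\le4D$.** Apply Lemma 3.4 with $Q=\mathcal N$, $\mathcal O=\mathcal T$ and $w=8D$. RFSD has expected welfare at least $D/384\ge2tD$.

We next identify the heavily demanded items. Put $m=2k^2$. Assign as many agents as possible to items they like, with at most one item per agent and at most $m$ agents per item. As $B$ is a cover, at most $(m+1)|B|\le8mD$ agents are assigned.

By the max-flow min-cut theorem, there are a set $W$ of agents and a set $K$ of items such that agents outside $W$ like only items in $K$, and exactly $|W|+m|K|$ agents are assigned. Hence
$$|W|\le16k^2D,\qquad |K|\le8D.$$
The exact count also forces each item of $K$ to be assigned $m$ agents outside $W$. We call them its *admirers*. Different items have disjoint sets of admirers.

Call a triple of $\mathcal T$ *open* if it contains no item of $K$.

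**Case 3: at least $D/k$ triples are open.** Only agents of $W$ like items of open triples. By Lemma 3.4, RFSD has expected welfare at least $D/(192k^4)\ge2tD$.

Call a subfamily of $\mathcal T$ *sponsored* if its triples can be given distinct *sponsors* with two properties. Each sponsor is an agent outside her triple who likes one of its centers, and the sponsors together like at most $8D$ agents.

**Case 4: some sponsored family has at least $D/k$ triples.** Consider the nomination branch. Fix a triple $(x,j,r)$ of the family, with sponsor $g$ who likes the center $x$.

Since $n\ge5$, the random triple containing $g$ avoids $x$, $j$ and $r$ with probability $\frac{2n-3}{2n-1}\cdot\frac{n-1}{n}\ge\frac12$. So with probability at least $1/32$, agent $g$ is frozen while $x$, $j$ and $r$ are not. In that event $x$ is nominated, unless $g$ nominates $q$ others. At most $8D/q$ sponsors can nominate $q$ agents each.

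Let $\mathcal O$ be the set of triples of the family that are entirely unfrozen and have a nominated center. Then
$$\mathbb E|\mathcal O|\ge\frac D{32k}-\frac{8D}{q}=\frac D{64k}.$$
Agents outside $B$ nominate only members of $B$, so there are at most $(q+1)|B|\le4(q+1)D$ nominees. Apply Lemma 3.4 to the unfrozen instance, and then Jensen's inequality. In this branch,
$$\mathbb E[d]\ge\frac{(D/(64k))^2}{48(q+1)D}\ge\frac{D}{2\cdot10^8k^3}.$$
The branch has probability $1/k$, so $S\ge2tD$.

**Case 5: none of the above.** We show that RFSD makes nearly two claims per center, up to a term that is paid for by the double claimants.

Generate its order by independent uniform arrival times in $[0,1]$. An agent and her claims are *early* if she arrives before time $1/k$, and *late* otherwise. Every claim preceding an early agent is early.

Let $e$ count the triples of $\mathcal T$ that contain an early agent, or a non-center item of $K$ with fewer than $k$ early admirers. The number of early admirers of an item is binomial with mean $2k$. By Chebyshev's inequality it is below $k$ with probability at most $2/k$. A triple has two agents and at most two non-center items, so $\mathbb E[e]\le6D/k$.

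We prove that every run satisfies

$$c+12d\ \ge\ 2D-28D/k-4e. \tag{4}$$

As $t\le1/14$, the welfare of the run is at least $t(c+12d)$ by (1). So (4) gives RFSD expected welfare at least $2tD(1-26/k)$, which implies (3).

Fix a run. We may assume $c<2D$. Among the matchings that honor all its claims, let $\mu$ maximize the number of room claimants who occupy the same room as in $\mu^*$. Unless stated otherwise, occupants, held agents and idle rooms refer to $\mu$ and to all claims. Since $n>4D$, at least four rooms are idle. An agent is *wide* if she likes agents in at least two idle rooms, and *narrow* otherwise.

*Discarding triples.* We discard the following triples of $\mathcal T$.

1. Open triples. There are fewer than $D/k$.
2. Triples with a center in $K$. For each, choose an admirer of that center outside the triple. Admirers like only items of $K$, so this family is sponsored and has fewer than $D/k$ triples.
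3. Triples with a center held by a narrow agent outside the triple. Choose one such holder per triple. The holders are distinct. Together they like at most $2c<4D$ agents in non-idle rooms and at most $2D$ agents in idle rooms. So this family is also sponsored and has fewer than $D/k$ triples.
4. The triples counted by $e$.
5. Triples containing an item of $K$ that has at least $k$ early admirers, each of whom is a claimant or is held. At most $2c<4D$ agents are claimants or held, so there are at most $4D/k$ such triples.
6. Triples for which a double claimant is one of the two agents, is the roommate in $\mu$ of one of them, or occupies the room. There are at most $3d$.

At most $7D/k+e+3d$ triples are discarded, and each has at most two centers. To prove (4), it suffices to credit every remaining triple with two claims per center, using no claim twice.

Both agents of a remaining triple are late. The triple contains a non-center item of $K$, and every such item has a *spare* admirer: one who is early, has no claim, and is not held.

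Suppose a center $x$ of a remaining triple is held by an agent $g$ outside it. Then $g$ is wide and has no room claim. We can *release* $x$ by choosing an agent whom $g$ likes in an idle room, and swapping $g$ with that agent's roommate. Afterwards $x$ is not held. The swap uses one idle room, moves no room claimant, and preserves every claim except possibly a roommate claim of $x$.

**Case 5a: the room $r$ of the triple is in $K$.** Let $i$ be a spare admirer of $r$. By $(\ast)$, no matching that honors the early claims places $i$ in $r$.

Lemma 3.2, applied to the early claims, shows that some occupant of $r$ has an early room claim. By rule 6 she has no roommate claim. The other occupant must also have an early claim, for otherwise we could swap her with $i$. Credit these two claims to the triple.

If the triple has two centers, we show that both have roommate claims, and credit those too. Suppose not. Let $x$ be the first of the two to be served without making one, and let $y$ be the other. Then $y$ is served after $x$, or her only claim is a roommate claim.

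It suffices to pair $x$ with $y$ while honoring the claims of all other agents. Since $x$ and $y$ like each other, such a matching honors all claims preceding $x$ and contradicts $(\ast)$.

If $\mu$ already pairs them, we are done. Otherwise, release whichever of them is held, using distinct idle rooms that contain neither $x$ nor $y$. Two options per holder suffice. If both are held, neither is in an idle room, and if only one is held, at most one idle room is excluded. An idle room remains, so Lemma 3.2, applied to the claims of the other agents, moves $x$ and $y$ into it.

**Case 5b: the room $r$ of the triple is not in $K$.** The triple is then $(x,j,r)$, with a single center $x$ and with $j\in K$. Let $i$ be a spare admirer of $j$.

Agent $j$ must be held by an early agent. Otherwise Lemma 3.2, applied to the early claims, would pair $i$ with $j$, contradicting $(\ast)$. Credit the holder's roommate claim to the triple. Since $x$ is late, she is not the roommate of $j$ in $\mu$.

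If $x$ has a roommate claim, credit it as the second claim. Otherwise, we show that some occupant of $r$ has a room claim, and credit that one.

Suppose there is none. Release $x$ if she is held. Then move her into $r$ by Lemma 3.2, applied to the claims of the other agents. The result honors all claims, because $x$ likes $r$, and no other room claimant has moved. If $x$ has no claim, this contradicts $(\ast)$. If she has a room claim, it contradicts the choice of $\mu$.

*No claim is credited twice.* The credited claims are of four kinds:

- (i) claims of the two early occupants of a room in $K$;
- (ii) early roommate claims that hold a late agent;
- (iii) roommate claims of late centers;
- (iv) room claims of occupants of rooms outside $K$.

Within each kind the claims are distinct, because the triples of $\mathcal T$ are disjoint. Kinds (i) and (ii) differ in whether the claimant's roommate is early. Kind (iii) is late, whereas (i) and (ii) are early. Kind (iv) differs from (i) in the room, and from (ii) and (iii) in the type of claim. This proves (4) and the theorem. ∎

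**Remark.** The constants are not optimized, and Theorem 4.3 applies only for $t$ below roughly $10^{-15}$. Its role is to identify the rate. Theorem 4.5 is within a factor of two of the optimum for every $t\in(0,1/2]$.

### 4.3 Symmetric Valuations

When likes between agents cannot be misreported, we can decide in advance who lives with a friend.

> **Algorithm 3: Friends-First.** Fix a maximum matching $F$ in the graph of mutual likes. Among the matchings in which every pair of $F$ shares a room, output one of maximum welfare. Break ties by a fixed order.

This also takes time $4^n\mathrm{poly}(n)$ by dynamic programming.

**Theorem 4.4.** *Let valuations be symmetric.*

*(a) Friends-First is deterministic, SP and $(4t/3)$-SW. In particular, it is $(2/3)$-SW for additive utilities.*

*(b) For $t<1/720$, run RFSD with probability $720t$ and Friends-First otherwise. This mechanism is universally SP and $(3t-O(t^2))$-SW.*

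*Proof.* (a) An agent matched by $F$ always lives with a friend. An unmatched agent never does, as $F$ is maximal. Each agent's utility thus depends only on whether she likes her room, and Observation 2.1 applies with weights $1-t$ and $t$.

Let $\nu=|F|$, and let $\mu$ meet $\Lambda$ likes. The pairs of $F$ and $\mu$ form alternating cycles and paths, and both ends of every path are unmatched by $F$. Pairing the ends of each path extends $F$ to a pairing $\pi$ of all agents.

Let $\ell_0$ count the room likes met by $\mu$ in pairs that contain no agent of $F$. These pairs also belong to $\pi$. Let $\ell$ count the other room likes met by $\mu$. They lie in at most $2\nu$ pairs, so $\ell\le4\nu$. By Observation 2.2, some assignment of rooms to $\pi$ meets at least
$$2\nu+\ell_0+\ell/2\ \ge\ \tfrac23(2\nu+\ell_0+\ell)\ \ge\ \tfrac23\Lambda$$
likes. The welfare is therefore at least $2t\Lambda/3\ge(4t/3)\,\mathrm{OPT}$.

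(b) Universal strategyproofness follows from (a) and Lemma 3.1. Define $\mu^*$, centers and $\mathcal T$ as before. We show that the expected welfare $S$ is at least $(1-720t)\,3tD$.

If $\nu\ge3D/2$, then Friends-First has welfare at least $2t\nu\ge3tD$.

Next suppose $n\ge\nu+D$. Choose one center from each triple of $\mathcal T$, matched by $F$ if possible. Say $\tau_1$ chosen centers are matched and $\tau_0$ are not. The pairs in $\mathcal T$ are friends, so $\nu\ge\tau_0+\tau_1$. A triple with two centers contains a matched one, so $D\le\tau_0+2\tau_1$.

At least $2D\ge2\tau_0$ agents are unmatched. Place each unmatched chosen center in her room under $\mu^*$, together with an unmatched agent who was not chosen. Give each pair of $F$ that contains a chosen center the room of one such center. Complete the matching arbitrarily, keeping the pairs of $F$. Since $t\le1/9$, Friends-First has welfare at least
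$$2t\nu+t\tau_0+(1-t)\tau_1/2\ \ge\ 3t\tau_0+6t\tau_1\ \ge\ 3tD.$$

In the remaining case $2n<5D$. By Lemma 3.4, RFSD has expected welfare at least $D/240$, so $S\ge3tD$.

Part (a) also gives $S\ge(1-720t)\,2t\Lambda/3$. By (2),
$$S\ge\frac{3t(1-720t)}{1+9t/2}\,\mathrm{OPT}.\qquad ∎$$

### 4.4 A Polynomial Time Strategyproof Mechanism

We return to arbitrary binary valuations.

> **Algorithm 4: Roommates-or-Rooms.**
> - With probability $\frac{1-t}{1+t}$, choose a pairing that meets the most likes between agents, and assign rooms uniformly at random.
> - Otherwise, take a pairing fixed in advance, and assign rooms so as to meet the most likes of rooms.
>
> Break ties lexicographically.

**Theorem 4.5.** *Algorithm 4 runs in polynomial time, is SP in expectation, and is $\frac t{1+t}$-SW.*

*Proof.* Both branches are maximum weight matching problems, and lexicographic tie-breaking needs only polynomially many extra bits in the weights.

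In the first branch, an agent's room is uniform and independent of the pairing, so she only wants a roommate she likes. In the second, her roommate is fixed, so she only wants a room she likes. Observation 2.1 applies to both.

Let an optimal matching meet $P$ likes of agents and $R$ likes of rooms. Since $t\le1/2$, an agent's utility is at most $(1-t)v+t\hat v$. Hence $\mathrm{OPT}\le(1-t)P+tR$.

The first branch meets at least $P$ likes. By Observation 2.2, the second meets at least $R/2$. The expected welfare is at least
$$\frac{1-t}{1+t}\,tP+\frac{2t}{1+t}\cdot\frac{tR}2=\frac t{1+t}\bigl((1-t)P+tR\bigr)\ge\frac{t}{1+t}\,\mathrm{OPT}.\qquad ∎$$

## 5 Concluding Remarks

Within the family studied here, strategyproofness is compatible with maximum welfare only when complementarity is perfect. Slightly imperfect complements are much worse than additive utilities. The best randomized guarantee is asymptotically $2t$, or $3t$ for symmetric valuations, and the rate $2t$ cannot be reached without randomization.

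We have not determined the exact ratio for any fixed $t>0$. For additive utilities the randomized optimum lies between $1/3$ and $2/3$. Other open questions are the deterministic rate, which lies between $t/3$ and $3t/2$, and whether the rate $2t$ can be attained in polynomial time.
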